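\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Trajectory-Wise Width Bounds and Sharp Learning Rates for Interval Observers of Partially Known Nonlinear Systems on Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider interval estimation for a nonlinear system with bounded noise, driven by an unmeasured input whose dynamics are an unknown Lipschitz map. The state space need not be bounded. The increments of the known maps are described, up to an error $\sigma$, by a compact set of slope matrices. We construct an observer that keeps refining its past intervals and learns from the refined ones. Under two detectability conditions, which allow unstable zero dynamics, its width is at most a constant times the sum of $\sigma$ and a fading sum of \emph{novelties}. These are the distances from each state--input pair to the earlier ones, corrected for the initial uncertainty. If either condition fails, some system with the same slopes has a trajectory of bounded novelty on which every correct observer has unbounded width. Under the two conditions we also prove two optimality results. First, suppose that some direction of the unknown input does not enter the output directly and that the true Lipschitz constants lie below the assumed ones by a fixed margin. Then, along every trajectory, the cumulative width is within a constant factor of that of any correct observer, up to noise and initial terms. Second, when the trajectory and the initial uncertainty have size at most $R$, the mean width over $T$ steps is $O(\sigma+RT^{-1/D})$, where $D$ is the joint dimension of state and inputs. This order is minimax optimal over the systems with the given slopes, unless the state is detectable without a model. The cost of a step is linear in the elapsed time and exponential in the state dimension.
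\end{abstract}

\section{Introduction}

\emph{Motivation.} An interval observer returns bounds that are guaranteed to contain the state. When part of the dynamics is unknown, it can use its own intervals as data for learning that part. This creates a loop: wide intervals give a poor model, and a poor model gives wide intervals. To know whether learning helps, one needs to know when this loop contracts, how fast, and whether another observer could do much better with the same measurements.

\emph{Literature review.} Interval observers for known models are well developed \cite{mazenc,efimov}, as are guaranteed envelopes for Lipschitz functions built from data \cite{milanese,jin}. Khajenejad, Jin and Yong \cite{kjy} joined the two in an observer that propagates intervals, updates them with measurements, and learns the dynamics of an unknown input. They prove correctness and show that the learned envelopes tighten monotonically. Their stability result \cite[Theorem 2]{kjy} assumes a bounded space and gives a sufficient condition for bounded widths, namely a matrix norm test minimized over binary selections. The resulting bound contains the error of a global affine abstraction of the unknown map, which is not shown to vanish. Khajenejad and Jin \cite{kj} later added observer gains and a sufficient semidefinite condition for input-to-state stability. There, an error term of the learned model enters as a disturbance. Neither paper gives a necessary condition, a learning rate or a lower bound.

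Rates are known in settings without this loop. They cover nearest-neighbor prediction from observed regressors \cite{kp95,kp99} and Lipschitz interpolation under stochastic noise \cite{huang}. Distances to past states also drive the adaptive controller of Xie and Guo \cite{xieguo}, where the state is measured. The recent set estimator for unknown dynamics in \cite{pantazis} has probabilistic guarantees and needs a sensor matrix of full column rank. If the unknown input is arbitrary, causal estimation of a linear system requires stable invariant zeros \cite{hautus}, although reconstruction with a delay tolerates unstable ones \cite{marro}.

\emph{Contributions.} We remove the bounded-space assumption of \cite{kjy} and replace its stability theorem by the following results. The known maps are assumed to have slopes in a compact set, up to a bounded error.
\begin{enumerate}
\item Under two detectability conditions, we bound the width at every time by the noise level and the recent novelty of the trajectory. The constants depend neither on the size of the domain nor on an abstraction error for the unknown map. The conditions are necessary and sufficient for all systems with the given slopes to admit an observer that is stable along every trajectory of bounded novelty (Theorem~\ref{thm:stab}).
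\item Under the same conditions, suppose that the output has no direct feedthrough from some direction of the unknown input and that the Lipschitz bounds have a margin. Then our observer is constant-competitive with every correct observer, trajectory by trajectory, up to noise and initial terms. It is stable along a trajectory whenever any correct observer is (Theorem~\ref{thm:comp}).
\item Under the same conditions, the mean width approaches the noise level at the rate $T^{-1/D}$ on bounded trajectories. We prove a matching lower bound over the slope class whenever a model is needed (Theorem~\ref{thm:rate}).
\end{enumerate}
Several ingredients are borrowed. The three-step architecture is that of \cite{kjy}, and the envelopes are those of \cite{milanese,jin}. Subdivision with forward--backward pruning is standard in interval analysis \cite{jaulin,holzinger}. The compactness argument of Lemma~\ref{lem:window} comes from the theory of exponential dichotomies \cite{sacker}, and summing nearest-neighbor distances by covering numbers follows \cite{kp95}. The main new step is a contraction estimate for the whole loop, in which later measurements shrink the intervals that serve as data.

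\section{Preliminaries}

\emph{Notation.} Norms are Euclidean, and $a_+=\max(a,0)$. An \emph{interval} is a closed axis-parallel box, and its \emph{width} is its diameter. For $e\in\R^{n+p}$, we write $e^x\in\R^n$ and $e^d\in\R^p$ for its two blocks. Ranges of time indices consist of integers. We use two classical facts.

\begin{prop}[\cite{mcshane}]\label{prop:mcshane}
A real-valued $L$-Lipschitz function on a subset of $\R^D$ has an $L$-Lipschitz extension to $\R^D$.
\end{prop}

\begin{prop}[\cite{debruijn}]\label{prop:db}
For all $q,D\ge1$ there is a $q^D$-periodic sequence over $\{0,\dots,q-1\}$ in which any $q^D$ consecutive windows of length $D$ are distinct.
\end{prop}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} As in \cite{kjy}, the system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(z_k,u_k,w_k),\qquad d_{k+1}=h(z_k,u_k,w_k),\qquad y_k=g(z_k,u_k,v_k).
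\end{equation}
Here $z_k=(x_k,d_k)\in\R^{n+p}$ is the augmented state, $u_k\in\R^m$ is a known input, $y_k\in\R^l$ is the output, and $n,p,m,l\ge1$. We put
\[
n_z=n+p,\qquad D=n+p+m,\qquad \xi_k=(z_k,u_k)\in\R^D.
\]
The noises lie in known intervals $\mathcal W\subset\R^n$ and $\mathcal V\subset\R^l$ with centers $w^\circ$ and $v^\circ$. The maps $f$ and $g$ are known. Of $h$ we know only that each component $h_j$ is $L_j$-Lipschitz. We write $L=(L_1,\dots,L_p)$ and $L_{\min}=\min_jL_j>0$.

Intervals $\mathcal I_0\ni z_0$ and $\mathcal D_1\ni d_1$ of widths at most $\delta_0$ are known. In \cite{kjy}, the second is supplied by the bounded domain. A \emph{trajectory} is any solution of \eqref{eq:sys}, for any inputs, that is consistent with this information.

\begin{assumption}\label{ass}
There are a known nonempty compact set $\M$ of matrix pairs and a known $\sigma\ge\operatorname{width}(\mathcal W)$ with the following property. For all $z,z',u$, all $w,w'\in\mathcal W$ and all $v,v'\in\mathcal V$, some $(F,G)\in\M$ satisfies
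\[
\|f(z,u,w)-f(z',u,w')-F(z-z')\|\le\sigma,\qquad
\|g(z,u,v)-g(z',u,v')-G(z-z')\|\le\sigma .
\]
\end{assumption}

If $f$ and $g$ have bounded Jacobians, as in \cite{kj}, then $\M$ can be the set of Jacobian bounds and $\sigma$ is proportional to the noise widths. If they have global affine abstractions, as in \cite{kjy}, then $\M$ can be a single pair and $\sigma$ also contains the abstraction errors of $f$ and $g$. Maps given on a bounded domain are extended outside it by their affine part.

We fix $\Lambda\ge\max(1,\|L\|)$ that bounds $\|F\|$ and $\|G\|$ on $\M$. The letters $C$ and $c$ denote positive constants that depend only on $\M$, $L$, $\Lambda$ and the dimensions.

\begin{defn}[Correctness and Stability]
An observer maps $(u_t,y_t)_{t\le k}$ to an interval. It is \emph{correct} if this interval contains $z_k$ for every trajectory and every $k$. It is \emph{stable along a trajectory} if its widths on that trajectory are bounded.
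\end{defn}

\begin{defn}[Novelty]
For $t\ge1$ and $\rho\in(0,1)$, let
\[
\nu_t=\min_{0\le s<t}\|\xi_t-\xi_s\|,\qquad
\nu^\rho_t=\min_{0\le s<t}\big(\|\xi_t-\xi_s\|+\rho^s\delta_0\big),\qquad \nu^\rho_0=\delta_0 .
\]
A trajectory has \emph{bounded novelty} if $\sup_t\nu_t<\infty$.
\end{defn}

Note that $\nu_t\le\nu_t^\rho\le\nu_t+\delta_0$. The correction accounts for the uncertainty that can remain in the earliest data. Bounded trajectories have bounded novelty, and so do unbounded ones with bounded increments.

\begin{problem}
Design a correct observer for \eqref{eq:sys}, determine for which $(\M,L)$ it is stable along all trajectories of bounded novelty, and compare its widths with those of all other correct observers.
\end{problem}

\section{State and Model Interval Observers with Smoothing}

\subsection{Interval-Valued Recursive Observer}

At time $k$ the observer holds an interval $\B_{t|k}$ for \emph{each} $t\le k$, starting from $\B_{0|0}=\mathcal I_0$. We denote its width by $r_{t|k}$ and the bounds of its $d$-block by $\underline d_{t|k}$ and $\overline d_{t|k}$. The output is $\B_{k|k}$, with width $\Delta_k=r_{k|k}$. The only design parameter is an integer resolution $Q\ge1$.

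\subsection{Observer's Structure}

For $k\ge1$ the observer performs three steps. The initial envelopes are $\overline h_0=+\infty$ and $\underline h_0=-\infty$.

\smallskip\noindent\textbf{\emph{State Propagation.}} Put $\mathcal P_t=\B_{t|k-1}$ for $t<k$. Write $\pi_t$ for the width of $\mathcal P_t$, and let $\hat z$ be the center of $\mathcal P_{k-1}$. The $x$-block of $\mathcal P_k$ is the cube with center $f(\hat z,u_{k-1},w^\circ)$ and half-side $\sigma+\Lambda\pi_{k-1}/2$. Its $d$-block is $\mathcal D_1$ if $k=1$, and otherwise
\[
\prod_{j=1}^p\Big[\underline h_{k-1,j}(\hat z,u_{k-1})-\tfrac12L_j\pi_{k-1},\ \overline h_{k-1,j}(\hat z,u_{k-1})+\tfrac12L_j\pi_{k-1}\Big].
\]

\smallskip\noindent\textbf{\emph{Measurement Update.}} Cut each side of each $\mathcal P_t$ into $Q$ equal parts. A \emph{chain} selects one cell, with center $c_t$, for every $t\le k$. Put $\varepsilon_t=\Lambda(\pi_t+\pi_{t+1})/Q$. The chain \emph{survives} if
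\begin{align}
\|y_t-g(c_t,u_t,v^\circ)\|&\le\sigma+\Lambda\pi_t/Q, &&0\le t\le k,\label{eq:T1}\\
\|c^x_{t+1}-f(c_t,u_t,w^\circ)\|&\le\sigma+\varepsilon_t, &&0\le t<k,\label{eq:T2}\\
\underline h_{k-1,j}(c_t,u_t)-\varepsilon_t\le c^d_{t+1,j}&\le\overline h_{k-1,j}(c_t,u_t)+\varepsilon_t, &&(k-Q)_+\le t<k,\ j\le p.\label{eq:T3}
\end{align}
Let $\B_{t|k}$ be the smallest interval containing the $t$-th cells of all surviving chains.

\smallskip\noindent\textbf{\emph{Model Learning.}} With $\mathrm{far}_{\tau|k}(\xi)=\max_{z\in\B_{\tau|k}}\|\xi-(z,u_\tau)\|$, set
\begin{equation}\label{eq:ML}
\begin{aligned}
\overline h_{k,j}(\xi)&=\min_{0\le\tau<k}\big\{\overline d_{\tau+1|k,j}+L_j(\mathrm{far}_{\tau|k}(\xi)+\sigma)\big\},\\
\underline h_{k,j}(\xi)&=\max_{0\le\tau<k}\big\{\underline d_{\tau+1|k,j}-L_j(\mathrm{far}_{\tau|k}(\xi)+\sigma)\big\}.
\end{aligned}
\end{equation}

Each test involves one cell or two consecutive cells. One forward and one backward pass therefore find all cells on surviving chains. In fixed dimension, step $k$ takes $O(kQ^{2n_z})$ arithmetic operations and evaluations of $f$ and $g$.

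\subsection{Correctness of the Observer}

\begin{thm}[Correctness]\label{thm:correct}
Under Assumption~\ref{ass}, for every $Q\ge1$ and every trajectory, $z_t\in\B_{t|k+1}\subseteq\B_{t|k}$ for all $t\le k$. Moreover,
\[
\underline h_k(\xi)\le\underline h_{k+1}(\xi)\le h(\xi,w)\le\overline h_{k+1}(\xi)\le\overline h_k(\xi)\qquad\text{for all }\xi\in\R^D,\ w\in\mathcal W.
\]
\end{thm}

\subsection{Observer Stability}

Stability depends on the error sequences that the output cannot see.

\begin{defn}[Silent and Compatible Sequences]
Let $\eta\ge0$. A sequence $(e_t)$ in $\R^{n_z}$, indexed by a range of integers, is \emph{$\eta$-silent} if there are $(F_t,G_t)\in\M$ with
\[
\|G_te_t\|\le\eta,\qquad \|e^x_{t+1}-F_te_t\|\le\eta
\]
wherever the indices lie in the range. It is \emph{$\eta$-compatible} if $|e^d_{t+1,j}|\le L_j\|e_t\|+\eta$ for all $j$ and all such $t$. We omit $\eta$ when it is zero.
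\end{defn}

The two detectability conditions are:
\begin{itemize}
\item[(C1)] The only bounded silent sequence on $\Z$ is zero.
\item[(C2)] The only bounded, silent and compatible sequence on $\Z_{\le0}$ is zero.
\end{itemize}
Informally, (C1) says that the past can be reconstructed with a delay and without a model. Condition (C2) says that the present could be estimated if the model were known. Both are weaker than detectability without a model, by which we mean:
\begin{itemize}
\item[(C0)] The only bounded silent sequence on $\Z_{\le0}$ is zero.
\end{itemize}

\begin{lem}[Finite Windows]\label{lem:window}
Let $\theta\in(0,1)$. Under (C1), for all large $N$ and all $\eta\ge0$, every $\eta$-silent sequence on $[-N,N]$ satisfies
\begin{equation}\label{eq:window}
\|e_0\|\le\theta\max_t\|e_t\|+N\eta .
\end{equation}
Under (C2), the same holds for every $\eta$-silent, $\eta$-compatible sequence on $[-N,0]$. Conversely, each of these statements, for a single $N$ and $\eta=0$, implies the corresponding condition.
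\end{lem}

\begin{thm}[Observer Stability]\label{thm:stab}
Fix $\M$ and $L$.
\begin{enumerate}
\item[(i)] Suppose (C1) and (C2) hold. There are constants $Q_0$, $C$ and $\rho\in(0,1)$ such that, for every $Q\ge Q_0$, every system satisfying Assumption~\ref{ass} and every trajectory,
\begin{equation}\label{eq:main}
\Delta_k\le C\Big(\sigma+\sum_{t=0}^{k-1}2^{t-k}\nu^\rho_t\Big),\qquad k\ge1 .
\end{equation}
In particular, the observer is stable along every trajectory of bounded novelty.
\item[(ii)] Suppose (C1) or (C2) fails, and let $\sigma>0$. There are a system satisfying Assumption~\ref{ass}, with $\delta_0=0$, and a trajectory with $\sup_t\nu_t\le2$ along which no correct observer is stable.
\item[(iii)] Under Assumption~\ref{ass} and (C2) alone, $\sup_k\Delta_k\le C(\sigma+\delta_0+\sup_t\|\xi_t-\xi_0\|)$ for all large $Q$.
\end{enumerate}
\end{thm}

The proof of (i) rests on a separation in time. By (C1), the influence of the current uncertainty on an interval decays geometrically with the age of that interval. By (C2), the newest intervals are controlled by the model error, with a gain that may be large. Data older than a fixed delay are accurate enough to offset this gain, and ignoring the younger data costs only a few novelty terms.

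\begin{rem}[Comparison with the test of \cite{kjy}]
The test in \cite[Theorem 2]{kjy} uses global abstraction slopes $A^f,A^g,A^h$ for all three maps. Given these abstractions, one may treat all of $z$ as $x$ and the abstraction errors as noise. The proofs of (i) and (iii) allow $p=0$, and (C1)--(C2) then reduce to detectability of $(A,A^g)$, where $A$ stacks $A^f$ and $A^h$.

The strict test $\mathcal L^*<1$ implies this detectability. Indeed, in the notation of \cite{kjy}, the constraint on $D_1$ gives $D_1e_t=0$ whenever $A^ge_t=0$. A silent sequence therefore satisfies, entrywise,
\[
|e_{t+1}|\le(I-D_1)|A||e_t|\le\mathcal A^g\mathcal A^{f,h}|e_t|,
\]
so $\|e_{t+1}\|\le\mathcal L^*\|e_t\|$. The case $\mathcal L^*=1$, also admitted in \cite{kjy}, cannot be kept on an unbounded domain, since it includes an unmeasured state $x_{k+1}=x_k+w_k$. In Section~\ref{sec:ex} the test fails for every $A^h$, while Theorem~\ref{thm:stab}(i) applies.
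\end{rem}

For a single slope pair the conditions can be made explicit. The first statement below is classical.

\begin{prop}\label{prop:zeros}
Let $\M=\{(F,G)\}$ and $Z(\lambda)=\left[\begin{smallmatrix}\lambda[I_n\ 0]-F\\ G\end{smallmatrix}\right]$. Then (C1) holds if and only if $Z(\lambda)$ has full column rank for all $|\lambda|=1$.

Suppose this is so, and call the roots of the greatest common divisor of the maximal minors of $Z$ its zeros. Suppose the zeros with $|\lambda|>1$ are simple, have distinct moduli apart from conjugate pairs, and are real or have arguments outside $\pi\mathbb Q$. Let $v_\lambda$ span $\ker Z(\lambda)$. Then (C2) holds if and only if each such zero admits $j\le p$ and $a\in\mathbb C$ with $|\re(a\lambda v^d_{\lambda,j})|>L_j\|\re(av_\lambda)\|$.
\end{prop}

The next lemma gives cumulative and steady-state bounds. It also shows that the learned model becomes accurate, up to $C\sigma$, at every limit point of the trajectory.

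\begin{lem}[Cumulative Widths and Convergence]\label{lem:conv}
In the setting of Theorem~\ref{thm:stab}(i),
\begin{equation}\label{eq:sum}
\sum_{k=1}^T\Delta_k\le C\Big(\delta_0+T\sigma+\sum_{t=1}^{T-1}\nu_t\Big).
\end{equation}
If $(\xi_t)$ is bounded and $\Omega$ is its set of limit points, then for all $\xi$ and $j$,
\[
\limsup_{k\to\infty}\Delta_k\le C\sigma,\qquad
\lim_{k\to\infty}\big(\overline h_{k,j}(\xi)-\underline h_{k,j}(\xi)\big)\le2L_j\operatorname{dist}(\xi,\Omega)+C\sigma .
\]
\end{lem}

\subsection{Optimality of the Widths}

The first optimality result concerns a fixed system and a fixed trajectory. The competing observer may have unlimited memory and computing power.

\begin{thm}[Trajectory-Wise Optimality]\label{thm:comp}
In the setting of Theorem~\ref{thm:stab}(i), suppose that for some unit vector $a\in\R^p$ the map $g$ is unchanged by all translations $d\mapsto d+sa$, $s\in\R$. This holds, for example, if $g$ does not depend on $d$. Let $\alpha\in(0,1)$, and consider any trajectory whose map $h$ has $(1-\alpha)L_j$-Lipschitz components. Then the widths $\Delta'_k$ of every correct observer satisfy $\Delta'_k\ge2\alpha L_{\min}\nu_{k-1}$ for $k\ge2$, and
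\begin{equation}\label{eq:comp}
\sum_{k=1}^T\Delta_k\le C\Big(\delta_0+T\sigma+\frac1\alpha\sum_{k=1}^T\Delta'_k\Big)\qquad\text{for all }T\ge2 .
\end{equation}
Our observer is stable along this trajectory if and only if some correct observer is, and this happens if and only if the novelty is bounded.

The term $T\sigma$ can be deleted from \eqref{eq:comp} if, in addition, the noise is additive with a margin. By this we mean that $f=f_0(z,u)+w$ and $g=g_0(z,u)+v$, that $g_0$ is $\Lambda$-Lipschitz in $z$, that $\operatorname{width}(\mathcal W)\ge\alpha\sigma$, and that $\mathcal V$ contains the ball of radius $\alpha\sigma$ around each $v_k$.
\end{thm}

The second result needs no condition on the feedthrough.

\begin{thm}[Learning Rate]\label{thm:rate}
Consider the setting of Theorem~\ref{thm:stab}(i).
\begin{enumerate}
\item[(i)] If $\|\xi_t\|\le R$ for $t<T$, then
\begin{equation}\label{eq:rate}
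\frac1T\sum_{k=1}^T\Delta_k\le C\Big(\sigma+\frac{\delta_0}T+RT^{-1/D}\Big).
\end{equation}
More generally, let $\beta>1$ and suppose that, for each $\epsilon\in(0,R]$, at most $(R/\epsilon)^\beta$ sets of diameter at most $\epsilon$ cover $\{\xi_t\}_{t<T}$. Then \eqref{eq:rate} holds with $\frac{\beta}{\beta-1}RT^{-1/\beta}$ as its last term.
\item[(ii)] Suppose (C0) fails. For all $\sigma\ge0$, $R>0$ and $T\ge1$, there are a system satisfying Assumption~\ref{ass}, with $\delta_0=R$, and a trajectory with $\sup_t\|\xi_t\|\le R$ on which every correct observer has
\[
\frac1T\sum_{k=1}^T\Delta'_k\ge c\big(\sigma+RT^{-1/D}\big).
\]
\end{enumerate}
\end{thm}

The observer does not use $R$, $T$ or $\beta$. By (i), its mean width is asymptotically $O(\sigma)$ even on unbounded trajectories, provided $\|\xi_k\|=o(k^{1/D})$.

\begin{rem}
Theorems~\ref{thm:stab}(ii) and \ref{thm:rate}(ii) concern the class of systems with given slopes. Their examples use the freedom, allowed by Assumption~\ref{ass}, of an arbitrary dependence of $f$ and $g$ on $u$. They do not assert that every plant in the class is equally hard. Theorem~\ref{thm:comp} gives a lower bound for each individual plant that meets its hypotheses.
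\end{rem}

\section{Illustrative Example}\label{sec:ex}

Let $0\le\gamma<1$ and $m=p=1$, and consider
\[
x_{1,k+1}=x_{1,k}+\gamma\sin x_{1,k}+d_k+w_{1,k},\qquad
x_{2,k+1}=d_k-x_{1,k}+w_{2,k},\qquad y_k=x_{2,k}+v_k .
\]
Assumption~\ref{ass} holds with $\sigma$ equal to the larger noise width and
\[
F=\begin{bmatrix}1+s&0&1\\-1&0&1\end{bmatrix},\quad |s|\le\gamma,\qquad G=\begin{bmatrix}0&1&0\end{bmatrix}.
\]
Except for the $d$-entry of a final term, silent sequences have the form $e_t=a_t(1,0,1)$ with $a_{t+1}=(2+s_t)a_t$. Since $2-\gamma>1$, (C1) holds and (C0) fails. When $a_t\ne0$, compatibility requires $2+s_t\le\sqrt2L$. Hence (C2) holds exactly when
\[
L<(2-\gamma)/\sqrt2 .
\]
Below this threshold, for large $Q$, the mean width on trajectories of radius $R$ is $O(\sigma+\delta_0/T+RT^{-1/4})$. Theorem~\ref{thm:comp} also applies when $h$ has a Lipschitz margin, because $g$ does not depend on $d$.

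Now take $\gamma=0$. The test of \cite{kjy}, with the exact slopes $A^f=F$ and $A^g=G$, forces $(D_1)_{11}=0$. The first row of the tested matrix then dominates $[1\ 0\ 1]$, so $\mathcal L^*\ge\sqrt2$ for every $A^h$, and the test fails. Our condition $L<\sqrt2$ cannot be improved for this plant. If $L\ge\sqrt2$, the map $h=x_1+d$ is admissible and generates $z_k=2^ka_0(1,0,1)$ with zero output. When $\mathcal I_0$ and $\mathcal D_1$ are neighborhoods of zero, every correct observer therefore diverges exponentially along the zero trajectory.

\section{Conclusion}

Refining past intervals closes the loop between estimation and learning without a bounded domain. For a given slope set, (C1) and (C2) decide whether stability along all trajectories of bounded novelty is possible. Under them the widths have the minimax order whenever a model is needed. With the feedthrough and margin hypotheses of Theorem~\ref{thm:comp}, they are also competitive on each trajectory. We have not optimized the constants. The resolution $Q_0$ depends on the window length in Lemma~\ref{lem:window} and may be large, and the cost is exponential in $n_z$. We leave open whether the same guarantees can be obtained at a cost polynomial in the dimension.

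\section*{Appendix: Auxiliary Lemmas and Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:correct}}

Suppose $z_t\in\B_{t|k-1}$ for all $t<k$. For $\tau<k-1$ and $w\in\mathcal W$,
\[
|h_j(\xi,w)-d_{\tau+1,j}|\le L_j(\|\xi-\xi_\tau\|+\sigma)\le L_j(\mathrm{far}_{\tau|k-1}(\xi)+\sigma),
\]
so the envelopes at time $k-1$ are valid. Since $\|z_{k-1}-\hat z\|\le\pi_{k-1}/2$, Assumption~\ref{ass} and the Lipschitz bounds give $z_k\in\mathcal P_k$.

Choose for each $t$ a cell containing $z_t$. Then $\|c_t-z_t\|\le\pi_t/(2Q)$, and the same bounds give \eqref{eq:T1}--\eqref{eq:T3}. This chain survives, so $z_t\in\B_{t|k}\subseteq\mathcal P_t$ for all $t\le k$, which completes the induction. The envelopes are monotone because the intervals shrink and the range of $\tau$ in \eqref{eq:ML} grows. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Suppose \eqref{eq:window} fails for arbitrarily large $N$. Rescale each counterexample, together with its $\eta$, so that $\max_t\|e_t\|=1$. Then $\|e_0\|>\theta$ and $\eta<1/N$. As $\M$ is compact, a diagonal subsequence of the sequences and their slopes converges at every index. The limit is bounded, nonzero and silent on $\Z$ in the first case. In the second it is bounded, nonzero, silent and compatible on $\Z_{\le0}$. This contradicts (C1) or (C2), respectively.

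For the converse, apply \eqref{eq:window} to every shift of a bounded sequence. This gives $\sup_t\|e_t\|\le\theta\sup_t\|e_t\|$. \qed

\subsection{One Step of the Observer}

Fix $k\ge2$. Put $\Gamma=4\Lambda\sqrt{n_z}$ and, for $s<k$,
\[
\mu_s=\min_{0\le\tau\le k-2}\big(\|\xi_s-\xi_\tau\|+r_{\tau|k-1}+r_{\tau+1|k-1}\big).
\]

\begin{lem}\label{lem:step}
For every $Q$,
\begin{equation}\label{eq:pred}
\pi_k\le\Gamma(\pi_{k-1}+\mu_{k-1}+\sigma).
\end{equation}
Given $\theta\in(0,1)$, there are $N\ge2$, $K\ge1$ and $Q_0$, depending only on $\theta,\M,L,\Lambda$ and the dimensions, such that the following hold for $Q\ge Q_0$. Under (C1), for $0\le t\le k-N$,
\begin{equation}\label{eq:old}
r_{t|k}\le\theta\max_{s\ge0,\ |s-t|\le N}\pi_s+K\sigma+K\delta_0\mathbf 1_{\{t<N\}}.
\end{equation}
Under (C2), for $\max(N,k-N)\le t\le k$,
\begin{equation}\label{eq:new}
r_{t|k}\le\theta\max_{t-N\le s\le t}\pi_s+K\Big(\sigma+\max_{t-N\le s<t}\mu_s\Big).
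\end{equation}
\end{lem}

\begin{proof}
For $\tau\le k-2$ and any $z$, we have
\begin{align*}
\mathrm{far}_{\tau|k-1}(z,u_s)&\le\|z-z_s\|+\|\xi_s-\xi_\tau\|+r_{\tau|k-1},\\
|d_{\tau+1,j}-d_{s+1,j}|&\le L_j(\|\xi_s-\xi_\tau\|+\sigma).
\end{align*}
Inserting these in \eqref{eq:ML} gives
\begin{equation}\label{eq:env}
\max\big\{\overline h_{k-1,j}(z,u_s)-d_{s+1,j},\ d_{s+1,j}-\underline h_{k-1,j}(z,u_s)\big\}\le L_j\|z-z_s\|+2\Lambda(\mu_s+\sigma).
\end{equation}
With $z=\hat z$ and $s=k-1$, this shows that every side of $\mathcal P_k$ has length at most $4\Lambda(\pi_{k-1}+\mu_{k-1}+\sigma)$. This proves \eqref{eq:pred}.

Take $N$ from Lemma~\ref{lem:window} with $\theta/(4\sqrt{n_z})$ in place of $\theta$, and put
\[
K=4N\Lambda\sqrt{n_z},\qquad Q_0=\big\lceil4\sqrt{n_z}(2N\Lambda+1)/\theta\big\rceil\ge2N .
\]
Let $\bar\pi$ be the maximum of $\pi_s$ over the window in \eqref{eq:old} or \eqref{eq:new}. For a surviving chain put $e_s=c_s-z_s$, so that $\|e_s\|\le\bar\pi$ on the window. By \eqref{eq:T1}, \eqref{eq:T2} and Assumption~\ref{ass}, $e$ is $(2\sigma+2\Lambda\bar\pi/Q)$-silent there.

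For \eqref{eq:old} with $t<N$, extend $e$ by zero to negative indices. This adds one defect, of size $\|e_0^x\|\le\delta_0$. So in the first case we may use
\[
\eta=2\sigma+\delta_0\mathbf 1_{\{t<N\}}+2\Lambda\bar\pi/Q .
\]
For \eqref{eq:new}, the window starts at $t-N\ge k-Q$, so \eqref{eq:T3} applies throughout it. By \eqref{eq:env}, $e$ is $\eta$-silent and $\eta$-compatible with
\[
\eta=2\Lambda\Big(\sigma+\max_{t-N\le s<t}\mu_s\Big)+2\Lambda\bar\pi/Q .
\]
In both cases, Lemma~\ref{lem:window} places every point of a surviving $t$-th cell within $\theta\bar\pi/(4\sqrt{n_z})+N\eta+\bar\pi/Q$ of $z_t$. The width of $\B_{t|k}$ is at most $2\sqrt{n_z}$ times this number. By the choice of $Q_0$, the total coefficient of $\bar\pi$ is at most $\theta$, and the other terms are bounded as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}(i) and (iii)}

Apply Lemma~\ref{lem:step} with $\theta=1/(16\Gamma)$. Put $\rho=2^{-1/(N+1)}$, and choose an integer $M>2N$ with $2K\rho^{M-2}\le1/8$.

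\emph{Initial steps.} By construction, $\Delta_1\le C(\sigma+\delta_0)$. Taking $\tau=0$ gives
\begin{equation}\label{eq:mu0}
\mu_s\le\|\xi_s-\xi_0\|+C(\sigma+\delta_0).
\end{equation}
Following nearest predecessors from $s$ down to $0$ shows that $\|\xi_s-\xi_0\|\le\sum_{t=1}^s\nu_t$. Since $\Delta_k\le\pi_k$, iterating \eqref{eq:pred} yields
\begin{equation}\label{eq:init}
\Delta_k\le C\Big(\sigma+\sum_{t=0}^{k-1}\nu_t^\rho\Big),\qquad1\le k\le M .
\end{equation}
This proves \eqref{eq:main} for $k\le M$.

\emph{A weighted error.} Put $\Phi_t=2K\sigma+4K\delta_0\rho^t$. Let $E_k$ be the least nonnegative number such that
\begin{equation}\label{eq:E}
r_{t|k}\le\Phi_t+\rho^{k-t}E_k\qquad\text{for all }0\le t\le k .
\end{equation}
We claim that for $k>M$,
\begin{equation}\label{eq:contr}
E_k\le\tfrac12E_{k-1}+20K^2V_k,\qquad\text{where }V_k=\sigma+\sum_{k-M<t<k}\nu^\rho_t .
\end{equation}
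Write $E=E_{k-1}$ and $V=V_k$. We treat old and recent indices separately.

\emph{Old indices, $t<k-N$.} If $s\ge0$ and $|s-t|\le N$, then $s\le k-1$ and
\[
\pi_s\le\Phi_s+\rho^{k-1-s}E\le2(\Phi_t+\rho^{k-t}E).
\]
Also $K\sigma+K\delta_0\mathbf 1_{\{t<N\}}\le\Phi_t/2$. Since $2\theta\le1/2$, \eqref{eq:old} gives $r_{t|k}\le\Phi_t+\rho^{k-t}E/2$.

\emph{Recent indices, $k-N\le t\le k$.} Let $k-2N\le s<k$, so that $s>k-M$. Starting at $s$, pass repeatedly to an index attaining the minimum in the definition of $\nu^\rho$. Stop at the first index $\tau\le k-M$. The indices visited before $\tau$ are distinct and lie strictly between $k-M$ and $k$. The triangle inequality therefore gives
\[
\sigma+\|\xi_s-\xi_\tau\|+\rho^\tau\delta_0\le V .
\]
In particular, $\Phi_s\le\Phi_\tau\le4KV$. Using \eqref{eq:E} at time $k-1$ for the indices $\tau$, $\tau+1$ and $s$, we get
\[
\mu_s\le\|\xi_s-\xi_\tau\|+2\Phi_\tau+2\rho^{M-2}E\le8KV+2\rho^{M-2}E,\qquad \pi_s\le4KV+E .
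\]
By \eqref{eq:pred}, $\pi_k\le2\Gamma E+13\Gamma KV$, and this also bounds the $\pi_s$ above. Now \eqref{eq:new} gives
\[
r_{t|k}\le\theta(2\Gamma E+13\Gamma KV)+K(9KV+2\rho^{M-2}E)\le\tfrac14E+10K^2V .
\]
Since $\rho^{k-t}\ge1/2$, the right side is at most $\rho^{k-t}(E/2+20K^2V)$. This proves \eqref{eq:contr}.

\emph{Conclusion of (i).} The intervals are nested, so $E_M\le\rho^{-M}\max_{t\le M}\Delta_t$, which \eqref{eq:init} bounds. Each $\nu^\rho_t$ occurs in $V_i$ only for $t<i<t+M$. Iterating \eqref{eq:contr} thus gives
\begin{equation}\label{eq:Ebound}
E_k\le C\Big(\sigma+\sum_{t=0}^{k-1}2^{t-k}\nu_t^\rho\Big),\qquad k\ge M .
\end{equation}
Finally, $\Delta_k\le\Phi_k+E_k$ and $\rho^k\delta_0\le\nu^\rho_{k-1}$. This proves \eqref{eq:main}.

\emph{Proof of (iii).} Put $B=\sigma+\delta_0+\sup_t\|\xi_t-\xi_0\|$. By \eqref{eq:mu0}, $\mu_s\le CB$, so \eqref{eq:pred} gives $\Delta_k\le CB$ for $k<N$. For $k\ge N$, use \eqref{eq:new} at $t=k$, together with \eqref{eq:pred} and $\pi_s\le\Delta_s$ for $s<k$. This gives $\Delta_k\le\frac1{16}\max_{s<k}\Delta_s+CB$, and the claim follows by induction. \qed

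\subsection{Indistinguishable Trajectories}

Let $\xi_k=(z_k,u_k)$, $k\ge0$, be any sequence with pairwise distinct inputs, and let $(F_k,G_k)\in\M$. Put $\eta_0=\sigma/(2\sqrt{n+l})$, and let $\mathcal W$ and $\mathcal V$ be centered cubes of half-side $\eta_0$. Define
\begin{equation}\label{eq:real}
f(z,u_k,w)=x_{k+1}+F_k(z-z_k)+w,\qquad g(z,u_k,v)=G_k(z-z_k)+v .
\end{equation}
For all other inputs, use the formulas with $k=0$. This system satisfies Assumption~\ref{ass}.

\begin{lem}\label{lem:real}
Suppose $z_0\in\mathcal I_0$, $d_1\in\mathcal D_1$, and $|d_{t+1,j}-d_{s+1,j}|\le L_j\|\xi_t-\xi_s\|$ for all $s,t,j$. Then $(\xi_k)$ is a trajectory of \eqref{eq:real} with zero output.

Let $(e_t)_{0\le t\le k}$ be $\eta_0$-silent for the slopes $(F_t,G_t)$, and put $z'_t=z_t+e_t$ and $\xi'_t=(z'_t,u_t)$. If $z'_0\in\mathcal I_0$, $d'_1\in\mathcal D_1$ and
\begin{equation}\label{eq:pair}
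|d'_{t+1,j}-d'_{s+1,j}|\le L_j\|\xi'_t-\xi'_s\|\qquad\text{for all }s,t<k\text{ and all }j,
\end{equation}
then every correct observer has $\Delta'_k\ge\|e_k\|$ along $(\xi_k)$.
\end{lem}

\begin{proof}
Proposition~\ref{prop:mcshane} supplies admissible maps $h$ and $h'$, independent of $w$, for the two sequences. The first sequence uses zero noise. The second uses $w_t=e^x_{t+1}-F_te_t$ and $v_t=-G_te_t$. Both have zero output up to time $k$, so a correct interval contains both $z_k$ and $z'_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}(ii)}

We use Lemma~\ref{lem:real} with $d_k\equiv0$, $\xi_0=0$, $\mathcal I_0=\{0\}$ and $\mathcal D_1=\{0\}$. Let $\bar e$ violate (C1) or (C2), with slopes $(\bar F_t,\bar G_t)$. After scaling, shifting and, for (C2), truncating, we may assume $\|\bar e_t\|\le1$ and $\|\bar e_0\|\ge1/2$. Slopes not specified below are arbitrary.

\emph{Case 1: (C1) fails.} Work in the plane spanned by the first coordinates of $x$ and $u$. Choose unit vectors $\omega_{P,b}$ in this plane, for $P\ge1$ and $|b|\le P$, whose $u$-components are linearly independent over $\mathbb Q$.

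The trajectory runs through stages $P=1,2,\dots$. Stage $P$ consists of passes $i=1,\dots,I_P$. Pass $i$ visits $i\omega_{P,-P},\dots,i\omega_{P,P}$ in this order, with slopes $(\bar F_b,\bar G_b)$ at $i\omega_{P,b}$. The inputs are distinct, and $\nu_t\le1$.

Fix $P$. Let $I$ be the largest norm reached before stage $P$, which is an integer. Let $\chi\le2$ be the least distance between the vectors $\omega_{P,b}$, $|b|\le P$. Choose $\epsilon\in(0,\eta_0/2]$ so small that $\kappa=2\epsilon/\chi\le L_{\min}/(1+L_{\min})$, and set $I_P=I+\lfloor\eta_0P/\epsilon\rfloor$. Define $e=0$ before stage $P$, and
\[
e=\epsilon\,(i-I)_+\,(1-|b|/P)\,\bar e_b\qquad\text{at the visit of }i\omega_{P,b}.
\]
This sequence vanishes at both ends of each pass. Its defects are at most $\epsilon(I_P-I)/P\le\eta_0$, so it is $\eta_0$-silent. Also $e_0=e_1=0$.

For times $s,t$ before the end of stage $P$, both $\|e_t-e_s\|$ and $\|e_{t+1}-e_{s+1}\|$ are at most $\kappa\|\xi_t-\xi_s\|$. There are three nontrivial cases.
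\begin{itemize}
\item For visits in passes $i,i'$ on the same ray, both are at most $\epsilon|i-i'|=\epsilon\|\xi_t-\xi_s\|$.
\item On different rays, both are at most $\epsilon(i+i')$, while $\|\xi_t-\xi_s\|\ge\chi(i+i')/2$. The latter follows from $\|i\omega-i'\omega'\|^2=(i-i')^2+ii'\|\omega-\omega'\|^2$.
\item If $s$ precedes the stage and $t$ lies in pass $i$, both are at most $\epsilon(i-I)_+\le\epsilon\|\xi_t-\xi_s\|$.
\end{itemize}
Since $\kappa\le L_j(1-\kappa)$, condition \eqref{eq:pair} follows. At the middle of the last pass, Lemma~\ref{lem:real} gives $\Delta'_k\ge\epsilon(I_P-I)/2\ge\eta_0P/4$. This is unbounded in $P$.

\emph{Case 2: (C2) fails.} Take $z_k\equiv0$ and inputs on the first coordinate axis. In stage $a=1,2,\dots$, choose $P$ with $a/P\le\min\{\eta_0,1/(2a+1)\}$. Choose also $P+1$ unused odd positive integers, pairwise at least $2a+2$ apart.

The input first continues through $2,4,6,\dots$ until it has exceeded these odd integers. It then visits them, with slopes $(\bar F_b,\bar G_b)$ for $b=-P,\dots,0$. The inputs are distinct, and $\nu_t\le2$.

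Let $e=a(1+b/P)\bar e_b$ on this final run and $e=0$ before it. Let $k$ be the last time of the run. Then $e$ is $\eta_0$-silent and $\|e_t\|\le a$. For $t<k$ in the run, compatibility of $\bar e$ gives
\[
|e^d_{t+1,j}|\le L_j(\|e_t\|+a/P)\le L_j\sqrt{\|e_t\|^2+1},
\]
because $\sqrt{r^2+1}-r\ge1/(2a+1)$ for $0\le r\le a$. If $s$ precedes the run, then $e_s=e_{s+1}=0$ and $|u_t-u_s|\ge1$, so \eqref{eq:pair} holds for this pair. If both times lie in the run, its left side is at most $2L_j(a+1)\le L_j|u_t-u_s|$. If both precede the run, its left side is zero. Lemma~\ref{lem:real} gives $\Delta'_k\ge a/2$, which is unbounded in $a$. \qed

\subsection{Proof of Proposition~\ref{prop:zeros}}

If $Z(\lambda)v=0$ with $|\lambda|=1$ and $v\ne0$, then the real or imaginary part of $\lambda^tv$ violates (C1).

Otherwise $Z$ has full column rank as a polynomial matrix. Silent sequences solve $Z(\mathsf S)e=0$, where $\mathsf S$ is the forward shift. By the Smith normal form, a solution on $\Z$ is a sum of vector multiples of $t^i\lambda^t$, where $\lambda$ ranges over the nonzero zeros of $Z$. None of these has modulus one, so a bounded solution vanishes. A solution on $\Z_{\le0}$ has the same form for all sufficiently negative $t$.

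Now impose the further hypotheses. Suppose some zero with $|\lambda|>1$ admits no pair $(j,a)$. Then $\re(a\lambda^tv_\lambda)$, with $\re(av_\lambda)\ne0$, violates (C2).

Conversely, let $e$ violate (C2). For sufficiently negative $t$, boundedness and simplicity give $e_t=\sum\re(a_\lambda\lambda^tv_\lambda)$. The sum runs over zeros with $|\lambda|>1$, one from each conjugate pair, and $a_\lambda,v_\lambda$ are real when $\lambda$ is. Some $a_\lambda$ is nonzero, since a silent compatible sequence stays zero once it is zero. Take the corresponding $\lambda$ of least modulus. Then
\[
|\lambda|^{-t}e_t-\re\big(a_\lambda(\lambda/|\lambda|)^tv_\lambda\big)\to0\qquad\text{as }t\to-\infty .
\]
Pass to the limit in the compatibility inequalities along subsequences. For nonreal $\lambda$, the powers of $\lambda/|\lambda|$ are dense in the circle. In either case, homogeneity gives $|\re(a\lambda v^d_{\lambda,j})|\le L_j\|\re(av_\lambda)\|$ for all $a$ and $j$. \qed

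\subsection{Proof of Lemma~\ref{lem:conv}}

For $\epsilon>0$, let $t_\epsilon$ be the least integer $t\ge0$ with $\rho^t\delta_0\le\epsilon$. Then $\int_0^\infty t_\epsilon\,d\epsilon=\delta_0/(1-\rho)$. Let $J_\epsilon$ be the set of $t\ge\max(1,t_\epsilon)$ with $\nu_t^\rho>2\epsilon$. The points $\xi_t$, $t\in J_\epsilon$, are pairwise more than $\epsilon$ apart.

If $t\in J_\epsilon$ and $\nu_t\le\epsilon/2$, then a nearest predecessor of $\xi_t$ has index below $t_\epsilon$, since otherwise $\nu_t^\rho\le3\epsilon/2$. By the separation, no two such $t$ share a predecessor. Hence
\[
\#\{1\le t<T:\nu^\rho_t>2\epsilon\}\le2t_\epsilon+\#\{1\le t<T:\nu_t>\epsilon/2\}.
\]
Integrating over $\epsilon$ gives
\[
\sum_{t=1}^{T-1}\nu_t^\rho\le\frac{4\delta_0}{1-\rho}+4\sum_{t=1}^{T-1}\nu_t .
\]
Summing \eqref{eq:main} now proves \eqref{eq:sum}.

If $(\xi_t)$ is bounded, every $J_\epsilon$ is finite. Thus $\nu_t^\rho\to0$, and \eqref{eq:main} gives $\limsup_k\Delta_k\le C\sigma$. By \eqref{eq:Ebound}, $E_k$ is bounded, so \eqref{eq:E} gives $\lim_kr_{\tau|k}\le\Phi_\tau$ for each $\tau$. Using this $\tau$ in \eqref{eq:ML},
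\[
\lim_{k\to\infty}\big(\overline h_{k,j}(\xi)-\underline h_{k,j}(\xi)\big)\le2L_j\|\xi-\xi_\tau\|+C(\sigma+\rho^\tau\delta_0).
\]
Let $\tau\to\infty$ along a subsequence converging to a point of $\Omega$ nearest to $\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}

Fix $k\ge2$ and define
\[
h^\pm(\xi,w)=h(\xi,w)\pm\alpha L_{\min}\big(\nu_{k-1}-\|\xi-\xi_{k-1}\|\big)_+\,a .
\]
The $j$-th components of $h^\pm$ are $L_j$-Lipschitz, and $h^\pm$ agree with $h$ at $\xi_0,\dots,\xi_{k-2}$. With the same initial state, inputs and noises, they reproduce the trajectory up to time $k-1$. At time $k$ they give the states $(x_k,d_k\pm\alpha L_{\min}\nu_{k-1}a)$. Both states produce the output $y_k$, so $\Delta'_k\ge2\alpha L_{\min}\nu_{k-1}$.

Inserting this in \eqref{eq:sum} proves \eqref{eq:comp}. It also shows that stability of any correct observer forces bounded novelty. In turn, bounded novelty makes our observer stable by Theorem~\ref{thm:stab}(i).

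Under the additional hypotheses, put $\ell=\alpha\sigma/(2\Lambda^2)$. As $\mathcal W$ is convex and has width at least $\alpha\sigma$, it contains a point at distance $\ell$ from $w_{k-1}$. Replacing $w_{k-1}$ by this point moves $z_k$ by at least $\ell$ and at most $2\Lambda\ell$. The value of $g_0$ moves by at most $\alpha\sigma$, which an admissible change of $v_k$ cancels. Thus $\Delta'_k\ge\ell$ for all $k\ge2$, and
\[
T\sigma\le\frac{4\Lambda^2}{\alpha}\sum_{k=2}^T\Delta'_k\qquad\text{for }T\ge2 .
\]
This absorbs the term $T\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\emph{Part (i).} A set of diameter at most $\epsilon$ contains $\xi_t$ for at most one $t$ with $\nu_t>\epsilon$. Under the covering hypothesis, therefore,
\[
\sum_{t=1}^{T-1}\nu_t\le\int_0^R\min\{T,(R/\epsilon)^\beta\}\,d\epsilon\le\frac{\beta}{\beta-1}RT^{1-1/\beta}.
\]
Now apply \eqref{eq:sum}. A ball of radius $R$ satisfies the hypothesis with $\beta=D\ge3$ and with $4\sqrt D\,R$ in place of $R$.

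\emph{Part (ii): the slopes.} Given slopes $(F_t,G_t)$, call $k$ \emph{ambiguous} if some sequence on $[0,k]$ is silent for these slopes and satisfies $\max_t\|e_t\|=\|e_k\|>0$. Let $N$ be given by (C1) and Lemma~\ref{lem:window} with $\theta=1/2$. We first find slopes for which at least $T/N$ times in $[1,T]$ are ambiguous.

Let $\bar e$ violate (C0), and put $S_t=\sup_{s\le t}\|\bar e_s\|$. Suppose $S_t=0$ for some $t$. Then the first nonzero term $e_*$ of $\bar e$ has $e_*^x=0$ and $G_*e_*=0$ for some $(F_*,G_*)\in\M$. With these slopes held constant, the sequence $(0,\dots,0,e_*)$ shows that every $k\ge1$ is ambiguous.

Otherwise, \eqref{eq:window} gives $0<S_t\le S_{t+N}/2$ for $t\le-N$. Any $N$ consecutive nonpositive integers then contain an index $k$ with $\|\bar e_k\|=S_k>0$. Shift $\bar e$ and its slopes so that one such index falls at $T$. At least $T/N$ times in $[1,T]$ are then ambiguous.

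\emph{Part (ii): the trajectory.} Let $q=\lceil T^{1/D}\rceil\le2T^{1/D}$ and $\kappa=\min\{1,L_{\min}/2\}$. Take the sequence of Proposition~\ref{prop:db}, and add numbers in $[0,1/2)$ to its terms so that the resulting terms $b_1,b_2,\dots$ are all distinct. Define
\[
\xi_{t,i}=\frac{\kappa^{D-i}R}{q\sqrt D}\,b_{t+i},\qquad t\ge0,\quad 1\le i\le D .
\]
Then $\|\xi_t\|\le R$, and the inputs are distinct. Also $d_{t+1,j}=\kappa\,\xi_{t,n+j+1}$, which is an $(L_j/2)$-Lipschitz function of $\xi_t$. Distinct windows differ by at least $1/2$ in some entry, so
\[
\|\xi_t-\xi_s\|\ge\gamma:=\frac{\kappa^DR}{2q\sqrt D}\qquad\text{for }0\le s<t<T .
\]
Use the system \eqref{eq:real}, with $\mathcal I_0$ and $\mathcal D_1$ the cubes of width $R$ centered at $z_0$ and $d_1$. Both contain the ball of radius $\gamma$ about their center.

\emph{Part (ii): the bound.} Let $\epsilon=L_{\min}/(4+4L_{\min})$. For an ambiguous $k\le T$, scale its silent sequence so that $\|e_k\|=\epsilon\gamma$. For distinct $s,t<k$,
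\[
|d'_{t+1,j}-d'_{s+1,j}|\le\tfrac12L_j\|\xi_t-\xi_s\|+2\epsilon\gamma\le L_j\big(\|\xi_t-\xi_s\|-2\epsilon\gamma\big)\le L_j\|\xi'_t-\xi'_s\| .
\]
By Lemma~\ref{lem:real}, $\Delta'_k\ge\epsilon\gamma$. The mean width is therefore at least $\epsilon\gamma/N\ge cRT^{-1/D}$.

Finally, for any $k\ge1$, take $e_t=0$ for $t<k$, $e_k^d=0$ and $\|e_k^x\|=\eta_0/\Lambda$. This sequence satisfies the hypotheses of Lemma~\ref{lem:real}, so $\Delta'_k\ge\eta_0/\Lambda\ge c\sigma$. Averaging the two lower bounds completes the proof. \qed

\end{document}
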